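# Lazy Stochastic Extra-Gradient: Interpolation, Extrapolation, and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interpolation and the restricted secant inequality, the stochastic extra-gradient method needs $O(\kappa\log(1/\varepsilon))$ samples, where $\kappa$ is the condition number. The corresponding guarantee for stochastic gradient descent (SGD) is $O(\kappa^2\log(1/\varepsilon))$. The faster method returns to every sample for a second gradient at an extrapolated point. We ask how often it must do so. We show that with $N$ oracle calls, of which $M$ return to a sample already used, the optimal squared error is, up to a constant factor,

$$\exp\big(-\Theta(N/\kappa^2+\sqrt{NM}/\kappa)\big).$$

This holds both for non-convex minimization and for strongly convex-concave saddle point problems. Thus extrapolating on a fraction $p\ge\kappa^{-2}$ of the samples retains a fraction $\sqrt p$ of the speed, and no algorithm retains more. We attain this rate with a line-search method that needs no problem constants. The lower bounds hold for randomized algorithms, even if function values are free and each call evaluates a sample at many points. In particular, Armijo line-search, momentum and variance reduction cannot replace extrapolation.

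## 1 Introduction

The extra-gradient method [16] takes a trial step, evaluates the gradient there, and uses that gradient to update the original point. Its stochastic version (SEG) can use the same sample for both evaluations [10, 17]. Vaswani et al. [20] showed that this choice is effective for models that interpolate the data. If every loss is $L$-smooth and satisfies the restricted secant inequality (RSI) with constant $\mu$, then SEG with a Lipschitz line-search contracts by $1-1/(4\kappa)$ per iteration, where $\kappa=L/\mu$. They obtained the same rate for strongly monotone operators, and contrasted it with the factor $1-1/\kappa^2$ known for SGD. This is a comparison of two upper bounds. It does not show that the second gradient is needed, or how many second gradients are needed.

Later works refine the analysis of same-sample SEG [11], give it Polyak step-sizes [21], and show that it can behave differently from independent-sample SEG [22]. Others avoid the second evaluation by reusing past gradients [8, 14]. These results concern particular algorithms. Expensive operations are performed only occasionally in ProxSkip [18] and in the variance-reduced extra-gradient method of Alacaoglu and Malitsky [1]. The latter computes the full operator with probability $p$ and, like our method, uses a step-size of order $\sqrt p/L$. However, it makes two stochastic evaluations in each iteration and needs access to the full sum.

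Among lower bounds, the closest is due to Guille-Escuret et al. [12]. They prove that $1-1/\kappa^2$ is optimal under RSI when smoothness is weakened to $\|\nabla f(w)\|\le L\|w-w^*\|$. Their bound does not extend to $L$-smooth functions, on which extra-gradient is faster. Lower bounds with exact gradients are known for smooth games [3, 23] and quasar-convex functions [13]. Arjevani et al. [2] prove stationarity lower bounds for oracles that evaluate one sample at several points simultaneously. To our knowledge, no earlier bound under interpolation separates such evaluations from extrapolation, where the second point *depends on the sample's own gradient*.

Our contributions are as follows. In Section 3 we introduce a lazy variant of SEG that extrapolates in an $O(p)$ fraction of its iterations and contracts by $1-\sqrt p/(4\kappa)$. In Section 4 we prove matching lower bounds for every extrapolation budget, first for quadratic saddle point problems and then for minimization. The two ends of the resulting trade-off are SGD and SEG, so each is optimal for its budget. For saddle point problems without extrapolation, SGD is exactly minimax optimal. Section 5 discusses the scope of these results. All proofs are in the appendices.

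## 2 Assumptions

We are given $L$-Lipschitz operators $F_1,\dots,F_n:\mathbb R^d\to\mathbb R^d$, one for each sample. We assume that there are a point $w^*$ and constants $\mu_i\ge0$ with

$$\langle F_i(w),w-w^*\rangle\ge\mu_i\|w-w^*\|^2\qquad\text{for all }w\text{ and }i.\tag{1}$$

By continuity, (1) implies the interpolation condition $F_i(w^*)=0$, and hence $\mu_i\le L$. We write $\bar\mu$ for the average of the $\mu_i$.

The lower bounds use two subclasses. In both, $\|w^*\|\le1$ and every $\mu_i$ equals $\mu=L/\kappa$.

* **Minimization:** $F_i=\nabla f_i$, so that (1) is the RSI.
* **Saddle point problems:** $w=(u,v)$ and $F_i=(\nabla_u\phi_i,-\nabla_v\phi_i)$, where $\phi_i$ is quadratic, $\mu$-strongly convex in $u$ and $\mu$-strongly concave in $v$.

In a *visit* to sample $i$, an algorithm submits a list of points and then receives $F_i$ at all of them. A *revisit* is a visit to a sample that has been visited before. An *$(N,M)$-algorithm* makes at most $N\ge1$ visits, of which at most $M\le N$ are revisits. It may be randomized, choose its samples adaptively, and request values of any $f_i$ or $\phi_i$ at any time for free. We require only that the total number of points it submits is bounded by some $Q$ that does not depend on $d$. Its output is denoted by $\hat w$.

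An iteration of SEG on a fresh sample uses two visits, one of which is a revisit. On fresh samples, the following methods have $M=0$: SGD with Armijo line-search, momentum methods, Adam, optimistic gradient methods and independent-sample SEG. So do variance-reduced methods that evaluate each new sample at the current iterate and an earlier one. A mini-batch of size $b$ counts as $b$ visits.

## 3 Lazy Stochastic Extra-Gradient Method

### 3.1 Line-search with a balance

Let $g$ be the current stochastic gradient. An SGD step of size $\alpha$ adds an error $\alpha^2\|g\|^2$ to the squared distance from $w^*$. An SEG step of size $\eta$ instead removes a surplus of order $\eta^2\|g\|^2$, which the analysis in [20] discards. One such surplus can pay for about $1/p$ SGD steps of size $\sqrt p\,\eta$.

Both quantities are observable, so we record them in a balance $B_k$. We extrapolate only when the current gradient is large relative to the balance. The step-size is set by the Lipschitz line-search [15, 20].

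**Algorithm 1:** `LazySEG`$(w_0,\eta_{\max},p,B_0)$

```
η ← η_max
for k = 0, …, T−1:
    pick a sample i;  g ← F_i(w_k)
    loop:
        if η²‖g‖² ≤ B_k:                         # plain step
            w_{k+1} ← w_k − √p·η·g
            B_{k+1} ← (1−2p)·B_k;  break
        g' ← F_i(w_k − η·g)                      # extra evaluation
        if ‖g' − g‖ ≤ ‖g‖/2:                     # extra-gradient step
            w_{k+1} ← w_k − η·g'
            B_{k+1} ← (1−2p)·B_k + η²‖g‖²/2;  break
        η ← η/2
```

### 3.2 Convergence rates

**Theorem 1 (Lazy SEG).** *Assume (a) $L$-Lipschitz $F_i$'s and (b) condition (1). Let $p\in(0,1/4]$, $B_0>0$ and $\eta_{\min}=\min\{\eta_{\max},1/(4L)\}$. With independent uniform sampling, Algorithm 1 satisfies*

$$\mathbb E\|w_T-w^*\|^2\le\big(1-\min\{p,\sqrt p\,\eta_{\min}\bar\mu\}\big)^T\big(\|w_0-w^*\|^2+B_0\big).$$

*If all $\mu_i$ are equal, this holds without the expectation for every sequence of samples. For every sequence of samples, the number of extra evaluations is at most*

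$$7pT+\tfrac52\ln\big(1+\|w_0-w^*\|^2/B_0\big)+\log_2(\eta_{\max}/\eta_{\min}).$$

The proof is in Appendix A. When $\eta_{\max}\ge1/(4L)$ and $p\ge(\bar\mu/L)^2$, the contraction factor is $1-\sqrt p\,\bar\mu/(4L)$. Skipping the samples on which we do not extrapolate would give only $p$ in place of $\sqrt p$. No upper bound on $\eta_{\max}$ is required.

## 4 Lower Bounds

We now show that the square root cannot be improved. Define

$$\Lambda(N,M)=\frac N{\kappa^2}+\frac{\sqrt{NM}}\kappa .$$

### 4.1 Lower bounds for saddle point problems

**Theorem 2 (Saddle point).** *Let $\kappa\ge3$, $n\ge1$ and $\delta\in(0,1)$. For every $(N,M)$-algorithm there is a saddle point problem on which, with probability at least $1-\delta$,*

$$\|\hat w-w^*\|^2\ge(1-\delta)\exp\big(-9\Lambda(N,M)\big).$$

*If $M=0$, then for any $0\le\mu<L$ the right-hand side can be replaced by $(1-\delta)(1-\mu^2/L^2)^N$.*

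We prove this in Appendix C. The samples act on different factors of a tensor product, which makes the best attainable error a product with one term per sample.

SGD with step-size $\mu/L^2$ guarantees $(1-\mu^2/L^2)^N$, so it is exactly optimal when $M=0$ and $n\ge N$. When $\mu=0$, the hard instance is a bilinear game whose coupling matrices are $L$ times orthogonal matrices. On this game, SEG with step-size $1/(\sqrt2L)$ multiplies the squared error by $3/4$ in every iteration, while an algorithm without revisits makes essentially no progress.

### 4.2 Lower bounds for minimization

One might expect extrapolation to matter only for rotating vector fields. Indeed, for strongly convex losses, SGD with Armijo line-search already has complexity linear in $\kappa$ [20, Theorem 1]. Under the RSI, however, gradient fields are as hard as games.

**Theorem 3 (Non-convex + RSI).** *There are absolute constants $\kappa_0,c,C>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $n\ge1$ and $\delta\in(0,1)$. For every $(N,M)$-algorithm there is a minimization problem on which, with probability at least $1-\delta$,*

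$$\|\hat w-w^*\|^2\ge c\exp\big(-C\Lambda(N,M)\big).$$

The proof is in Appendix D. Each loss contains private chains of the kind introduced by Carmon et al. [5]. At the head of each chain we place a function that, away from the solution, is constant along rays from it. This function is compatible with the RSI, but its gradient is large and points sideways. It masks the useful part of the gradient until the sample is revisited.

### 4.3 The optimal rate

For either class, let $\mathcal E(N,M)$ be the infimum over $(N,M)$-algorithms of the worst-case value of $\mathbb E\|\hat w-w^*\|^2$. The worst case ranges over all dimensions.

**Theorem 4 (Square-root law).** *There are absolute constants $\kappa_0,c,C>0$ such that, for both classes, all $\kappa\ge\kappa_0$ and all $M\le N\le n$,*

$$c\,e^{-C\Lambda(N,M)}\le\mathcal E(N,M)\le2\,e^{-\Lambda(N,M)/112}.$$

See Appendix E for the proof. For small $\varepsilon$, write $\ell=\log(1/\varepsilon)$. The cost of reaching squared error $\varepsilon$ is as follows.

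| Revisits allowed | Visits necessary and sufficient | Attained by |
|---|---|---|
| $M\le\ell$ | $\Theta(\kappa^2\ell)$ | SGD |
| $\ell\le M\le\kappa\ell$ | $\Theta(\kappa^2\ell^2/M)$ | Lazy SEG |
| $M\ge\kappa\ell$ | $\Theta(\kappa\ell)$ | SEG |

The lower bound in the last row is known for games [3, 23], and for minimization it is closely related to [13]. Our contribution is the dependence on $M$.

## 5 Practical Considerations

If revisits cost the same as first visits, a constant $p$ is optimal and laziness does not improve the order of the rate. If a revisit costs $\lambda\ge1$ times as much, Theorem 4 gives an optimal total cost of $\Theta(\kappa\min\{\sqrt\lambda,\kappa\}\,\ell)$. For $\lambda\le\kappa^2$, this is attained with $p$ of order $1/\lambda$.

The lower bounds are worst-case statements in high dimension, and we have not optimized the dimension or the constants. The bounds for $M=0$ apply to a single pass over the data. They also apply to independent sampling when $n\gg N^2$, because repeated indices are then unlikely. A second epoch consists of revisits. We make no empirical claims.

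## 6 Conclusion

Under interpolation and the RSI, the factor $\kappa$ between the guarantees for SGD and SEG is unavoidable. It comes from evaluating a sample at a point chosen after seeing that sample's gradient. The optimal speed grows as the square root of the frequency of such evaluations. It remains open to find the sharp constant for $M>0$ and the corresponding trade-off in a fixed dimension.

## A Proof for Theorem 1

The line-search test succeeds whenever $\eta\le1/(2L)$. Hence $\eta\ge\eta_{\min}$ throughout, and at most $\log_2(\eta_{\max}/\eta_{\min})$ tests fail. Write $x_k=w_k-w^*$ and $V_k=\|x_k\|^2+B_k$. For the sample $i$ used in iteration $k$, let $a=\sqrt p\,\eta_{\min}\mu_i\le1/8$.

In a plain step, (1) and $\eta^2\|g\|^2\le B_k$ give

$$\|x_{k+1}\|^2=\|x_k\|^2-2\sqrt p\,\eta\langle g,x_k\rangle+p\eta^2\|g\|^2\le(1-a)\|x_k\|^2+pB_k .$$

In an extra-gradient step, let $x'=x_k-\eta g$. We use (1), the line-search condition, and $2\|x'\|^2\ge\|x_k\|^2-2\eta^2\|g\|^2$:

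$$\begin{aligned}\|x_{k+1}\|^2&=\|x_k\|^2-2\eta\langle g',x'\rangle+\eta^2\|g'-g\|^2-\eta^2\|g\|^2\\&\le\|x_k\|^2-2a\|x'\|^2-\tfrac34\eta^2\|g\|^2\\&\le(1-a)\|x_k\|^2-\tfrac12\eta^2\|g\|^2 .\end{aligned}$$

Adding $B_{k+1}$, we obtain in both cases

$$V_{k+1}\le(1-a)\|x_k\|^2+(1-p)B_k .$$

Under uniform sampling, the conditional mean of $a$ is $\sqrt p\,\eta_{\min}\bar\mu$. If all $\mu_i$ are equal, $a$ always takes this value. Both convergence claims follow by recursion.

The same inequality shows that $B_T\le V_0$ on every run. An extra-gradient step has $\eta^2\|g\|^2>B_k$, so it gives $B_{k+1}\ge\frac32(1-2p)B_k$. If there are $E$ such steps, then

$$(3/2)^E(1-2p)^TB_0\le V_0 .$$

Since $-\ln(1-2p)\le4p\ln2$ for $p\le1/4$, we get $E\le7pT+\frac52\ln(V_0/B_0)$. Each extra evaluation leads to either an extra-gradient step or a failed test. ∎

## B Common Lemma for the Lower Bounds

The following lemma is a variant of the Krylov simulation arguments in [4, 6, 7, 9]. The Gaussian coupling is as in Shamir [19, Lemma 4]. We include a proof of the form we need.

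**Lemma 1.** *Let $O$ be a Haar-distributed orthogonal $d\times d$ matrix. Suppose a randomized procedure adaptively requests at most $Q$ forward products $Oz$ and at most $Q$ backward products $O^\top a$, where $2Q<d$. On an extended probability space there are independent vectors $\gamma_1,\dots,\gamma_Q\sim\mathcal N(0,I/d)$ with the following property. Every forward product lies in the span of the $\gamma_t$'s and the vectors $a$ from earlier backward requests.*

*Proof.* Condition on the procedure's internal randomness. Let $W$ be the span of the forward inputs and backward outputs so far, and let $V=OW$. Given the past, $O$ is known on $W$ and is a uniformly random isometry from $W^\perp$ to $V^\perp$. This holds initially. It is preserved because each request reveals the image or preimage of at most one new unit vector.

Consider the $t$-th forward request $z$. If $z\in W$, draw $\gamma_t$ independently. Otherwise, let $b$ be the normalized component of $z$ orthogonal to $W$, and set

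$$\gamma_t=(R\,Ob+\zeta)/\sqrt d .$$

Here $R$ is a fresh chi variable with $\dim V^\perp$ degrees of freedom, and $\zeta$ is a fresh standard Gaussian vector in $V$.

Given the past, $Ob$ is uniform on the unit sphere of $V^\perp$, so $\gamma_t\sim\mathcal N(0,I/d)$. The auxiliary variables reveal nothing further about $O$. Moreover, $Oz\in V+\mathbb R\gamma_t$, while a backward request only adds $a$ to $V$. The claim follows by induction, with any unused $\gamma_t$'s drawn independently. ∎

Both lower bounds are proved for a random instance. Averaging then gives a fixed instance with the same probability guarantee. We treat $\hat w$ as a final value query and include it in $Q$.

## C Proof for Theorem 2

**The instance.** For positive numbers $a_1,\dots,a_m$, define a skew-symmetric matrix $S$ on $\mathbb R^{m+1}$ by

$$Se_k=a_{k+1}e_{k+1}-a_ke_{k-1},\qquad0\le k\le m,\quad a_0=a_{m+1}=0 .$$

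We will choose the parameters so that $\|S\|^2\le L^2-\mu^2$ and no sample can be visited more than $m$ times.

Let $\mathcal H=(\mathbb R^{m+1})^{\otimes n}$. On $\mathcal H\otimes\mathbb R^K$, let $\bar S_i$ act as $S$ on the $i$-th factor, and let $\bar A_i=\mu I+\bar S_i$. These matrices commute. Fix $\theta\in\mathbb R^K$ with $\|\theta\|^2=1/2$, and put $\bar\omega=e_0^{\otimes n}\otimes\theta$. For a Haar matrix $O$, set $S_i=O^\top\bar S_iO$, $A_i=\mu I+S_i$, $\omega=O^\top\bar\omega$, and

$$\phi_i(u,v)=\tfrac\mu2\|u-\omega\|^2+(u-\omega)^\top S_i(v-\omega)-\tfrac\mu2\|v-\omega\|^2 .$$

The common solution $w^*=(\omega,\omega)$ has norm one. The Jacobian of $F_i$ is $\mu I$ plus a skew-symmetric matrix of norm $\|S\|$, so $F_i$ is $L$-Lipschitz and satisfies (1). Explicitly,

$$F_i(u,v)=\big(\mu(u-v)+A_i(v-\omega),\ \mu(v-u)+A_i(u-\omega)\big).$$

**Reduction to polynomials.** A value query can be answered from $Ou$ and $Ov$. To answer a visit, we first request these forward products for all submitted points. We then request the backward products of $\bar A_i(Ou-\bar\omega)$ and $\bar A_i(Ov-\bar\omega)$. Apply Lemma 1 with $2Q$ in place of $Q$.

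View each $\gamma_t$ as a matrix with $\dim\mathcal H$ rows, and let $Y\subseteq\mathbb R^K$ be the span of all their rows. The law of $Y$ is rotation invariant, and $\dim Y\le2Q\dim\mathcal H$. For large $K$, Markov's inequality gives $\|P_{Y^\perp}\theta\|^2\ge(1-\delta)/2$ with probability at least $1-\delta$.

Let $t_i$ be the number of completed visits to sample $i$. We claim that every forward product lies in

$$\big\{q(\bar A_1,\dots,\bar A_n)\bar\omega:\ q(0)=0,\ \deg_iq\le t_i\text{ for all }i\big\}+\mathcal H\otimes Y,$$

where $q$ ranges over real polynomials. Indeed, $\mathcal H\otimes Y$ contains the $\gamma_t$'s and is invariant under every $\bar A_i$. A visit to sample $i$ turns $q(x)$ into $x_i(q(x)-1)$, which vanishes at zero and raises only the degree in $x_i$, by at most one. The claim follows from Lemma 1 by induction.

Define polynomials by $P_{-1}=0$, $P_0=1$ and

$$a_{k+1}P_{k+1}(x)=(x-\mu)P_k(x)+a_kP_{k-1}(x).$$

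Then $P_k(\mu I+S)e_0=e_k$. Let $r_k=(-1)^kP_k(0)$ and $Z_t=\sum_{k\le t}r_k^2$. Expand $1-q$ in the products $\prod_iP_{k_i}(x_i)$ with $k_i\le t_i$, and call the coefficient vector $\alpha$. Evaluating at zero and applying Cauchy–Schwarz gives $1\le\|\alpha\|^2\prod_iZ_{t_i}$.

These products map $e_0^{\otimes n}$ to orthonormal vectors of $\mathcal H$. Projecting $O\hat u-\bar\omega$ and $O\hat v-\bar\omega$ onto $\mathcal H\otimes Y^\perp$ therefore yields

$$\|\hat w-w^*\|^2\ge(1-\delta)\prod_iZ_{t_i}^{-1}.\tag{2}$$

**No revisits.** Take $m=1$ and $a_1=\sqrt{L^2-\mu^2}$. Then $Z_0=1$ and $Z_1^{-1}=1-\mu^2/L^2$, so (2) proves the second claim.

**General budgets.** Let

$$a=\tfrac12\sqrt{L^2-\mu^2},\qquad\epsilon=\mu/a,\qquad s=\min\{1,\epsilon\sqrt{N/M}\},$$

with $s=1$ if $M=0$. For $\kappa\ge3$ we have $\epsilon^2\le4.5/\kappa^2$ and $\epsilon\le s\le1$. Take $m=N$, $a_1=a\sqrt s$ and $a_k=a$ for $k\ge2$. Then $\|S\|\le2a$, and

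$$r_0=1,\qquad r_1=\epsilon/\sqrt s,\qquad r_2=\epsilon r_1+\sqrt s,\qquad r_{k+1}=\epsilon r_k+r_{k-1}\quad(k\ge2).$$

By induction, $r_k\le\sqrt s\,(1+\epsilon)^{k-1}$ for $k\ge1$. Hence, for $t\ge1$,

$$Z_t\le1+\epsilon^2/s+s(t-1)e^{2s(t-1)}\le\exp\big(\epsilon^2/s+3s(t-1)\big).$$

At most $N$ samples are visited, and the sum of $t_i-1$ over those samples is at most $M$. Thus

$$\sum_i\ln Z_{t_i}\le N\epsilon^2/s+3sM\le\epsilon^2N+4\epsilon\sqrt{NM}\le9\Lambda(N,M).$$

Substituting into (2) completes the proof. ∎

## D Proof for Theorem 3

Fix an integer $m\ge1$ and a number $\tau\in(0,1]$, both chosen in Section D.4. Assign *cost* $\tau^2$ to a first visit and cost $1$ to a revisit. We construct losses with condition number $O(m/\tau)$ on which each reduction of the error by a fixed factor costs $\Omega(m)$. Throughout, $C$ denotes an absolute constant, and all auxiliary functions are infinitely differentiable.

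### D.1 A masked chain

Write $y=(y_0,\dots,y_m)$ and $y^*=(0,1,\dots,1)$.

**Lemma 2.** *There are a function $h:\mathbb R^{m+1}\to\mathbb R$ and a polynomial $\sigma$ with the following properties.*

*(a) $|h(y)|\le Cm+\sum_{l\ge1}|y_l|$, $\ \|\nabla h\|_\infty\le C$ and $\|\nabla^2h\|\le C$.*

*(b) $\langle\nabla h(y),y-y^*\rangle\ge0$. This quantity is at least $\tau/2$ if $|y_l-1|\ge1/2$ for some $l\ge1$.*

*(c) If $t\ge1$ and $|y_l|\le1/8$ for all $l\ge t$, then $\partial_lh(y)=0$ for all $l>t$.*

*(d) If $\|y\|_\infty\le1/8$, then $\nabla h(y)=\big(\sigma(y_1),\,-\tau\sigma(y_1)+y_0\sigma'(y_1),\,0,\dots,0\big)$.*

*Proof.* Fix four functions that do not depend on $m$ or $\tau$.

* $\Psi$ is non-decreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$.
* $\Phi$ is non-decreasing with values in $[0,2]$. Its derivative is supported in $[-1,1]$, and $\Phi'(b)=1/(1-b)$ for $|b|\le\frac12$.
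* $\Upsilon$ is convex and vanishes on $[-\frac14,1]$. Its derivative is $-1$ on $(-\infty,-\frac12]$ and $1$ on $[\frac32,\infty)$.
* $\Omega:\mathbb R^2\setminus\{(0,1)\}\to[0,2]$ is constant along rays from $(0,1)$, and $\Omega(a,b)=1+a/(1-b)$ when $|a|\le(1-b)/2$.

Let $r=\sqrt{a^2+(b-1)^2}$ and $H_0(a,b)=\Psi(r)\Omega(a,b)-\tau\Phi(b)$. The function $H_0$ and its first two derivatives are bounded by $C$. For the radial derivative $\mathcal R=a\,\partial_a+(b-1)\partial_b$, we have

$$\mathcal RH_0=r\Psi'(r)\Omega+\tau\Phi'(b)(1-b)\ge0,$$

and $\mathcal RH_0\ge\tau$ when $|b|\le1/2$. On the square $[-\frac14,\frac14]^2$,

$$H_0=\text{const}+a\sum_{t\ge0}b^t-\tau\sum_{t\ge0}\frac{b^{t+1}}{t+1}.$$

Let $H_1$ be obtained by truncating both series at $t=t_0$, and let $\sigma(b)=\sum_{t\le t_0}b^t$. Put $H=H_0+\zeta\,(H_1-H_0)$, where $\zeta$ is a fixed cutoff supported in the square and equal to one on $[-\frac15,\frac15]^2$.

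The series converge in $C^2$ on the square. For large $t_0$, therefore, $H$ and its first two derivatives are bounded by $C$, $\mathcal RH\ge0$ everywhere, and $\mathcal RH\ge\tau/2$ when $|b|\le1/2$. Define

$$h(y)=H(y_0,y_1)-\sum_{l=2}^m\Psi(y_{l-1})\Phi(y_l)+\sum_{l=1}^m\Upsilon(y_l).$$

Part (a) holds because $0\le\Upsilon(b)\le|b|$, each coordinate occurs in at most three terms, and the Hessian is tridiagonal with bounded entries. Parts (c) and (d) hold because $\Psi$, $\Psi'$ and $\Upsilon'$ vanish on $[-\frac18,\frac18]$, and $H=H_1$ near $[-\frac18,\frac18]^2$.

For (b), every term of $h$ has a non-negative derivative along $y-y^*$, since $\Psi'$ and $\Phi'$ vanish on $[1,\infty)$. Let $l\ge1$ be the first index with $|y_l-1|\ge1/2$. If $|y_l|>1/2$, then $\Upsilon(y_l)$ contributes at least $1/2$. If $|y_l|\le1/2$ and $l=1$, then $H$ contributes at least $\tau/2$. In the remaining case $\Psi(y_{l-1})=1$, and the $l$-th product contributes at least $\Phi'(y_l)(1-y_l)=1$. ∎

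### D.2 Hiding one direction

Each sample receives $K$ private copies of the chain. The copies prevent the term $y_0\sigma'(y_1)$ in Lemma 2(d) from leaking information when many points are submitted together.

In $\mathbb R^{d_0}$, fix a subspace with an orthogonal decomposition

$$X=\mathbb Rv\oplus X_1\oplus\dots\oplus X_n,\qquad\|v\|=1,\quad\dim X_i=K(m+1)-1 .$$

For each $i$, choose an orthonormal basis $\{e_{ikl}:1\le k\le K,\ 0\le l\le m\}$ of $\mathbb Rv\oplus X_i$ such that $v=(mK)^{-1/2}\sum_k\sum_{l\ge1}e_{ikl}$. Define

$$y_{ikl}(z)=\sqrt{mK}\,\langle e_{ikl},z\rangle,\qquad g_i(z)=\frac1{mK}\sum_{k=1}^Kh\big(y_{ik0}(z),\dots,y_{ikm}(z)\big).$$

By Lemma 2(a), $\|\nabla g_i\|$ and $\|\nabla^2g_i\|$ are at most $C$. Also, $|g_i|\le C_0$ on the ball of radius $4$, for an absolute constant $C_0$. By Lemma 2(b), $\langle\nabla g_i(z),z-v\rangle\ge0$ for all $z$. Moreover,

$$\langle\nabla g_i(z),z-v\rangle\ge\frac\tau{2^{11}m}\qquad\text{if }\|z\|\le3\text{ and }|\langle v,z\rangle-1|\ge\tfrac58 .\tag{3}$$

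To see this, let $\varphi$ be the fraction of copies $k$ in which $|y_{ikl}-1|\ge1/2$ for some $l\ge1$. The numbers $y_{ikl}-1$ with $l\ge1$ have mean $\langle v,z\rangle-1$ and mean square at most $\|z-v\|^2\le16$. Cauchy–Schwarz gives $\frac58\le\frac12+4\sqrt\varphi$, so $\varphi\ge2^{-10}$. Lemma 2(b) then gives (3).

**Lemma 3.** *Given $n,m,\tau,Q$ and $\delta'>0$, there are $K$ and $d_0$ for which the following holds. Let $O$ be Haar-distributed. Suppose an algorithm interacts with the losses $z\mapsto g_i(Oz)$ and submits at most $Q$ points, all of norm at most $9$. With probability at least $1-\delta'$, every point $z$ submitted while the completed visits have total cost at most $10^{-6}m$ satisfies $\langle v,Oz\rangle\le1/8$.*

*Proof.* We simulate a value query by a forward product. We simulate a visit by forward products for all its points, followed by backward products of the vectors $\nabla g_i(Oz)$. Let $\Gamma=[\gamma_1,\dots,\gamma_Q]$ be given by Lemma 1.

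**Two good events.** Put $\alpha_{ik}=\Gamma^\top e_{ik0}$ and $\beta_{ik}=\Gamma^\top e_{ik1}$. Let $Y_i\subseteq\mathbb R^K$ consist of the vectors $(R(\alpha_{ik},\beta_{ik}))_{k\le K}$. Here $R$ ranges over polynomials that are homogeneous linear in the first argument and have degree at most $\deg\sigma$ in the second. The dimension of $Y_i$ is at most some $\Delta$ that depends only on $Q$ and $\deg\sigma$.

For fixed $i$, the vectors $\alpha_{ik},\beta_{ik}$ are independent centered Gaussians. Changing the sign of $\alpha_{ik}$ reflects $Y_i$ in its $k$-th coordinate. The law of $Y_i$ is thus invariant under these reflections, so $\mathbb EP_{Y_i}$ is diagonal and $\mathbb E\|P_{Y_i}\mathbf 1\|^2\le\Delta$. For large $K$, with probability at least $1-\delta'/2$,

$$\|P_{Y_i}\mathbf 1\|\le\tau\sqrt K\qquad\text{for all }i.\tag{4}$$

Now fix $K$. As $d_0\to\infty$, we have $\Gamma^\top\Gamma\to I$ and $\|P_X\Gamma\|\to0$ in probability. For large $d_0$, with probability at least $1-\delta'/2$,

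$$\|P_X\xi\|\le\frac{\|\xi\|}{160\sqrt{mK}}\qquad\text{for all }\xi\in\operatorname{range}\Gamma.\tag{5}$$

Assume (4) and (5) from now on.

**Revealed subspaces.** Let $t_i$ be the number of completed visits to sample $i$. Define

$$T_i=\begin{cases}\{0\},&t_i=0,\\[2pt]\big\{\sum_k[\nu_k(e_{ik0}-\tau e_{ik1})+\lambda_ke_{ik1}]:\ \nu\in\mathbb R^K,\ \lambda\in Y_i\big\},&t_i=1,\\[2pt]\operatorname{span}\{e_{ikl}:\ k\le K,\ l\le t_i\},&t_i\ge2,\end{cases}$$

and let $\pi_i=\|P_{T_i}v\|^2$. These subspaces increase with $t_i$.

If $t_i=1$, a unit vector of $T_i$ has $\|\nu\|\le1$ and $\|\lambda\|\le2$. Its inner product with $v$ is $\langle\mathbf 1,\lambda-\tau\nu\rangle/\sqrt{mK}$, so (4) gives $\pi_i\le9\tau^2/m$. If $t_i\ge2$, then $\pi_i\le t_i/m\le2(t_i-1)/m$. Thus $\sum_i\pi_i\le9\cdot10^{-6}$ while the cost is at most $10^{-6}m$.

**Induction.** We show that, during this period, all vectors $\nabla g_i(Oz)$ used in the simulation lie in $T_i$. Suppose this holds so far, and let $z$ be a newly submitted point. By Lemma 1,

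$$Oz=x+\xi,\qquad x=\sum_ix_i,\quad x_i\in T_i,\quad\xi\in\operatorname{range}\Gamma .$$

The component of $\xi$ orthogonal to $X$ has norm at most $9$. By (5), $\|\xi\|\le10$ and $\|P_X\xi\|\le1/(16\sqrt{mK})$. Since $x=P_XOz-P_X\xi$, we also have $\|x\|\le10$.

Write $x_i=\theta_iv+x_i'$ with $x_i'\in X_i$. Then $\theta_i^2\le\pi_i(\theta_i^2+\|x_i'\|^2)$, so $\theta_i^2\le2\pi_i\|x_i'\|^2$. The $x_i'$ are orthogonal components of $x$, and hence

$$\sum_i|\theta_i|\le\Big(2\sum_i\pi_i\Big)^{1/2}\|x\|\le\frac1{16}.$$

In particular, $\langle v,Oz\rangle\le1/8$, which is the desired conclusion for $z$.

Suppose that $z$ belongs to a visit to sample $i$. For $l>t_i$, the vector $e_{ikl}$ is orthogonal to $T_i$ and to every $X_{i'}$ with $i'\ne i$. Therefore $y_{ikl}(x)=\theta:=\sum_{i'\ne i}\theta_{i'}$, and $|y_{ikl}(Oz)|\le1/8$. If $t_i\ge1$, Lemma 2(c) with $t=t_i+1$ places the gradient in the updated $T_i$.

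If $t_i=0$, then also $y_{ik0}(x)=0$, so Lemma 2(d) applies to every copy. Writing $\sqrt{mK}\,\xi=\Gamma b$, we have

$$y_{ik0}(Oz)=\langle b,\alpha_{ik}\rangle,\qquad y_{ik1}(Oz)=\theta+\langle b,\beta_{ik}\rangle .$$

Neither $b$ nor $\theta$ depends on $k$. Hence $(y_{ik0}\,\sigma'(y_{ik1}))_k\in Y_i$, and the gradient again lies in the updated $T_i$. ∎

### D.3 Nesting the scales

Let $\mathbb R^d=(\mathbb R^{d_0})^J$, and let $O_1,\dots,O_J$ be independent Haar matrices. Let $v_j$ be the vector $O_j^\top v$ placed in block $j$. Put $g_{ij}(z)=g_i(O_jz^{(j)})$, where $z^{(j)}$ is the $j$-th block of $z$. With $q=1/100$, define

$$\rho_j=q^j,\qquad\bar w_j=\sum_{k\le j}\rho_kv_k,\qquad w^*=\bar w_J,\qquad z_j=\frac{w-\bar w_{j-1}}{\rho_j}.$$

Then $\|w^*\|\le1$ and $z_j-v_j=qz_{j+1}$. Let $z_j^*$ be the value of $z_j$ at $w^*$. The vector $z_j^*-v_j$ lies in later blocks and has norm at most $1.01q$. We use the convex quadratics

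$$A_j(z)=\langle v_j,z-v_j\rangle^2+\tfrac1{100}\|z-v_j\|^2 .$$

Fix the following cutoffs.

* $\chi$ is non-increasing, equals $1$ on $[0,3]$ and equals $0$ on $[4,\infty)$.
* $b_0$ is non-decreasing, with $b_0'=0$ on $[0,4]$ and $b_0'=1$ on $[9,\infty)$.
* $b_1=\dots=b_{J-1}$ is non-decreasing. Its derivative equals $1$ on $[q^2/25,3/5]$ and vanishes outside $[q^2/50,16/25]$.
* $b_J$ is non-decreasing. Its derivative equals $1$ on $[0,3/5]$ and vanishes on $[16/25,\infty)$.

The losses are

$$\hat f_i(w)=\rho_1^2\,b_0(\|z_1\|^2)+\sum_{j=1}^J\rho_j^2\Big[\chi(\|z_j\|)\big(g_{ij}(z_j)-C_0\big)+b_j\big(A_j(z_j)\big)\Big].\tag{6}$$

**Lemma 4.** *There are absolute constants $C_1$ and $\kappa_0$ such that each $\hat f_i$ is $C_1$-smooth and satisfies the RSI at $w^*$ with constant $C_1\tau/(\kappa_0m)$.*

*Proof.* Let $x=w-w^*$.

**Smoothness.** Each term of (6) has Hessian norm at most $C$, so it suffices to control their overlap. The $\chi$-terms with $\|z_j\|\le3$ have Hessians supported on distinct blocks, and those with $\|z_j\|\ge4$ have zero Hessian. The condition $3<\|z_j\|<4$ implies $\rho_j\le\|x\|\le6\rho_j$, which holds for at most one $j$.

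For $1\le j<J$, the $b_j$-term is locally constant unless $q^2/50\le A_j(z_j)\le16/25$. The function $\sqrt{A_j}$ is $2$-Lipschitz, and $\sqrt{A_j(z_j^*)}\le0.101q$. This range therefore implies $q\rho_j/50\le\|x\|\le9\rho_j$, which holds for at most three $j$. Hence $\|\nabla^2\hat f_i\|\le C_1$.

**Signs.** For a term $\rho_j^2G(z_j)$, the derivative along $x$ is $\rho_j^2\langle\nabla G(z_j),z_j-z_j^*\rangle$. We check that it is always non-negative. If $\|z_j\|\ge2$, then $2\langle z_j,z_j-z_j^*\rangle\ge\|z_j-z_j^*\|^2$. This handles the $b_0$-term. It also handles the derivative of $\chi$, because $\chi'\cdot(g_{ij}-C_0)\ge0$.

The derivative of $g_{ij}$ is non-negative by Section D.2, because $z_j^*$ and $v_j$ agree in block $j$. Finally, convexity gives

$$\langle\nabla A_j(z_j),z_j-z_j^*\rangle\ge A_j(z_j)-A_j(z_j^*),$$

which is non-negative wherever $b_j'\ne0$.

**RSI.** It remains to find one term that contributes at least a constant times $(\tau/m)\|x\|^2$. If $\|z_1\|>3$, the $b_0$-term contributes at least $\|x\|^2$. Otherwise, let $j$ be the largest index with $\|z_j\|\le3$, so that $\|x\|\le5\rho_j$.

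If $|\langle v_j,z_j\rangle-1|\ge5/8$, then (3) gives a contribution of at least $\rho_j^2\tau/(2^{11}m)$. If not, then $A_j(z_j)\le\frac{25}{64}+\frac{16}{100}<\frac35$, and there are two cases.

* If $j<J$, then $\|z_{j+1}\|>3$, so $A_j(z_j)\ge9q^2/100$. The $b_j$-term contributes at least $7q^2\rho_j^2/100$.
* If $j=J$, then $z_J^*=v_J$. The $b_J$-term contributes at least $\rho_J^2A_J(z_J)\ge\|x\|^2/100$. ∎

### D.4 Completing the proof

Say that $w$ *reaches level $j$* if $A_j(z_j)\le16/25$. In that case,

$$\|z_j\|\le9\qquad\text{and}\qquad\langle v_j,z_j\rangle\ge1/5 .\tag{7}$$

If $w$ does not reach level $j$, then $\|w-\bar w_j\|\ge\frac34\rho_j$, and so $\|z_k\|\ge50$ for every $k>j$. Such a point reaches no later level. Near it, the $b_j$-term and all terms of later levels equal constants that do not depend on the rotations.

Number the oracle calls, including value queries. Let $s_j$ be the first call containing a point that reaches level $j$, and let $s_0=1$. Then $s_0\le s_1\le\cdots$. *Stage $j$* consists of the calls $s_{j-1},\dots,s_j-1$.

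Fix $j$ and condition on $O_1,\dots,O_{j-1}$. The calls before $s_{j-1}$ can be answered without the remaining rotations. From call $s_{j-1}$ onward, we simulate the algorithm using the oracle of Lemma 3 with rotation $O_j$. For each point with $\|z_j\|\le9$, we submit $z_j^{(j)}$. We form the answers from (6), replacing the $b_j$-term and all later levels by the constants above.

This simulation agrees with the true run up to and including the submission of call $s_j$. Its cost before that call is at most the cost of stage $j$, since $\tau\le1$ and every simulated revisit is a true revisit.

Apply Lemma 3 with $\delta'=\delta/J$, and use (7) and a union bound. With probability at least $1-\delta$, for every level $j$ that is reached, stage $j$ costs more than $10^{-6}m$. The total cost is at most $\tau^2N+M$. Therefore, if

$$J=\big\lceil10^6(\tau^2N+M)/m\big\rceil,$$

the output does not reach level $J$, and

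$$\|\hat w-w^*\|\ge\tfrac34\,100^{-J}.\tag{8}$$

Finally, for $\kappa\ge\kappa_0$, choose

$$m=\max\Big\{1,\Big\lfloor\frac\kappa{\kappa_0}\sqrt{M/N}\Big\rfloor\Big\},\qquad\tau=\frac{\kappa_0m}\kappa\le1,\qquad f_i=\frac L{C_1}\hat f_i .$$

By Lemma 4, each $f_i$ is $L$-smooth and satisfies the RSI with constant $L/\kappa$. Moreover,

$$\frac{\tau^2N+M}m=\frac{\kappa_0^2\,mN}{\kappa^2}+\frac Mm\le\kappa_0^2\frac N{\kappa^2}+3\kappa_0\frac{\sqrt{NM}}\kappa .$$

Thus $J\le1+C\Lambda(N,M)$, and (8) proves the theorem. ∎

## E Proof for Theorem 4

The lower bound follows from Theorems 2 and 3 with $\delta=1/2$. For the upper bound, start from $w_0=0$ and use a new sample in every iteration, which is possible because $n\ge N$. Write $\Lambda=\Lambda(N,M)$.

**Case 1:** $M\ge\max\{8,N/\kappa^2\}$. Run Algorithm 1 with $\eta_{\max}=1/(4L)$, $B_0=1$, $p=M/(28N)$ and $T=\lceil N/2\rceil$. By Theorem 1, there are at most $M/4+2\le M/2$ extra evaluations, so both budgets are respected. In this case $M\ge\sqrt{NM}/\kappa\ge\Lambda/2$, and hence

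$$T\min\Big\{p,\frac{\sqrt p}{4\kappa}\Big\}\ge\frac{\sqrt{NM}}{56\kappa}\ge\frac\Lambda{112}.$$

The squared error is therefore at most $2e^{-\Lambda/112}$.

**Case 2:** $M<\max\{8,N/\kappa^2\}$. Run $N$ steps of SGD with step-size $\eta=\mu/L^2$. By (1) and $\|F_i(w)\|\le L\|w-w^*\|$, each step multiplies the squared error by at most $1-2\eta\mu+\eta^2L^2=1-\kappa^{-2}$. In this case

$$\Lambda\le\frac{3N}{2\kappa^2}+\frac M2\le\frac{2N}{\kappa^2}+4,$$

so the squared error is at most $e^{-N/\kappa^2}\le2e^{-\Lambda/112}$. ∎
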